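# A SHORT CONVERGENCE PROOF FOR THE RESTRICTED BROYDEN CLASS, EXCLUDING DFP, ON CONVEX PROBLEMS

Claude

*Autonomous unpublished manuscript*

**Abstract.** We give a short, self-contained proof of the convergence theorem of Byrd, Nocedal and Yuan. It concerns Broyden's class with a Wolfe line search, any positive definite starting matrix, and parameters in $[0,1)$ bounded away from 1. If the objective is twice continuously differentiable, convex and bounded below, with bounded Hessian on the initial level set, then a subsequence of the gradients tends to zero. If there is also a minimizer with positive definite Hessian, the iterates converge to it R-linearly. If in addition the Hessian is Hölder continuous there and unit steps are taken whenever acceptable, the rate is Q-superlinear. A single inequality for the update yields all three statements, and no earlier convergence theorem is invoked.

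**Key words.** quasi-Newton methods, Broyden class, global convergence, superlinear convergence

**AMS subject classifications.** 65K05, 90C53

## 1. Introduction

The basic convergence result for Broyden's class with a practical line search is due to Byrd, Nocedal and Yuan (1987). Its proof estimates the terms of a trace recursion one at a time and controls the steplengths through a determinant recursion. For the superlinear rate it appeals to a separate local theory. The purpose of this paper is to obtain the whole result from one inequality.

To minimize a function $f$ on $\mathbf R^n$, with gradient $g$ and Hessian $G$, the methods compute

$$x_{k+1}=x_k+\lambda_kd_k,\qquad d_k=-B_k^{-1}g_k, \tag{1.1}$$

from any point $x_1$ and any symmetric positive definite matrix $B_1$. We write $f_k=f(x_k)$, $g_k=g(x_k)$, $s_k=x_{k+1}-x_k$ and $y_k=g_{k+1}-g_k$. The update, due to Broyden (1967), is

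$$B_{k+1}=B_k-\frac{B_ks_ks_k^TB_k}{s_k^TB_ks_k}+\frac{y_ky_k^T}{y_k^Ts_k}+\phi_k(s_k^TB_ks_k)v_kv_k^T,
\qquad v_k=\frac{y_k}{y_k^Ts_k}-\frac{B_ks_k}{s_k^TB_ks_k}. \tag{1.2}$$

The steplength may be any $\lambda_k>0$ that obeys the Wolfe conditions

$$f(x_k+\lambda_kd_k)\le f_k+\alpha\lambda_kg_k^Td_k, \tag{1.3}$$

$$g(x_k+\lambda_kd_k)^Td_k\ge\beta g_k^Td_k, \tag{1.4}$$

for fixed $0<\alpha<\frac12$ and $\alpha<\beta<1$. The choices $\phi_k=0$ and $\phi_k=1$ give BFGS and DFP, respectively. We let the parameter vary from step to step, subject to

$$0\le\phi_k\le\bar\phi<1. \tag{1.5}$$

Powell (1976) proved that BFGS converges on convex functions with this line search. Byrd, Nocedal and Yuan (1987) extended his theorem to the range (1.5), deducing the superlinear rate from results of Griewank and Toint (1982) and Dennis and Moré (1974), (1977). Byrd and Nocedal (1989) then shortened both the global and the local analysis of BFGS by introducing the function

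$$\psi(B)=\operatorname{Tr}(B)-\ln\det(B).$$

Byrd, Liu and Nocedal (1992) applied $\psi$ to Broyden's class, allowing negative parameters as well. These two papers, which we cite from memory, are the closest precedents for our approach.

Later work has used functions of this kind to obtain explicit rates. Rodomanov and Nesterov (2021) treat the restricted class near the solution, with unit steps and a prescribed starting matrix. For BFGS with the Wolfe conditions, Jin, Jiang and Mokhtari (2024) treat strongly convex functions, and Ding, Jin, Yang and Zhou (2026) treat convex ones. When $\phi_k=0$, the two lemmas of §2 reduce to known estimates; compare Lemmas 2.1 and 2.3 of the last paper.

We also use $\psi$, and the simplification comes from two observations. First, after a scaling, all the troublesome terms in the trace recursion combine into one difference of squares, $q_k$, and $\psi$ falls by at least $\ln q_k$, up to a bounded term, whenever $q_k>0$. Global convergence then takes a few lines. Second, near a minimizer $x_*$ with positive definite Hessian, a step that leaves $\psi$ nearly unchanged must use nearly the Newton direction. This one fact gives both rates. It forces $\psi(B_k)+\ln(f_k-f(x_*))$ to fall by a fixed amount at every late step, which is linear convergence, and it gives superlinear convergence as soon as $\psi(B_k)$ is known to converge.

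The basic inequality is derived in §2. Global convergence is proved in §3 and the rates in §4. Our Theorems 3.1, 3.2, 4.1 and 4.2 contain, in this order, Theorem 5.1, Theorem 3.1, Lemma 4.2 and Theorem 4.1 of Byrd, Nocedal and Yuan. In §5 we explain why DFP is left out, and in §6 we compare the proofs.

## 2. Preliminaries

The symbol $\|\cdot\|$ stands for the Euclidean vector norm and the spectral matrix norm, and $D=\{x:f(x)\le f_1\}$. The following assumption is in force throughout.

**ASSUMPTION 2.1.** *The function $f$ is twice continuously differentiable and bounded below, the set $D$ is convex, and there is a constant $M$ such that $0\le z^TG(x)z\le M\|z\|^2$ for all $x\in D$ and $z\in\mathbf R^n$.*

This covers every convex $C^2$ function that is bounded below and has bounded Hessian on $D$. If some $g_k$ vanishes, the method stops at a minimizer, so we suppose that this never happens.

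Let $B_k$ be positive definite. Then $g_k^Ts_k<0$, so (1.3) gives $f_{k+1}<f_k$ and (1.4) gives

$$y_k^Ts_k\ge(1-\beta)(-g_k^Ts_k)>0. \tag{2.1}$$

Formula (1.2) does not change when $s_k$ and $y_k$ are multiplied by a common factor. We therefore normalize them, and define

$$\hat s_k=\frac{s_k}{\sqrt{y_k^Ts_k}},\qquad \hat y_k=\frac{y_k}{\sqrt{y_k^Ts_k}},\qquad r_k=\hat s_k^TB_k\hat s_k,\qquad u_k=\frac{B_k\hat s_k}{r_k},\qquad w_k=\hat y_k-u_k .$$

Then

$$\hat s_k^T\hat y_k=\hat s_k^Tu_k=1,\qquad \hat s_k^Tw_k=0, \tag{2.2}$$

and the update reads

$$B_{k+1}=B_k-r_ku_ku_k^T+\hat y_k\hat y_k^T+\phi_kr_kw_kw_k^T. \tag{2.3}$$

Taking traces, we find

$$\operatorname{Tr}(B_{k+1})=\operatorname{Tr}(B_k)+\|\hat y_k\|^2-r_kq_k,\qquad\text{where}\quad q_k=\|u_k\|^2-\phi_k\|w_k\|^2. \tag{2.4}$$

For $t>0$ let $h(t)=t-1-\ln t$. This function is nonnegative, and $h(t)\to0$ only if $t\to1$. Summing over eigenvalues shows that $\psi(B)\ge n>0$ for positive definite $B$. We put

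$$\Delta_k=\psi(B_{k+1})-\psi(B_k).$$

**LEMMA 2.1.** *Every $B_k$ is positive definite, and whenever $q_k>0$,*

$$\Delta_k+\ln q_k+h(r_kq_k)\le\|\hat y_k\|^2-1. \tag{2.5}$$

*Proof.* Assume inductively that $B=B_k$ is positive definite, and drop the index $k$. We write the BFGS part of (2.3) as a product, following Brodlie, Gourlay and Greenstadt (1973). Let $z=r^{-1/2}\hat y-u$ and $J=I+\hat sz^T$. By (2.2), $\det J=1+z^T\hat s=r^{-1/2}$. Since $B\hat s=ru$,

$$J^TBJ=B+r(uz^T+zu^T+zz^T)=B-ruu^T+\hat y\hat y^T.$$

Thus $B_{k+1}$ is the sum of the positive definite matrix $J^TBJ$ and the positive semidefinite matrix $\phi rww^T$. It is therefore positive definite, and $\det(B_{k+1})\ge\det(B)/r$. Together with (2.4) this gives $\Delta\le\|\hat y\|^2-rq+\ln r$. For $q>0$ we have $rq-\ln r=1+\ln q+h(rq)$, and (2.5) follows. □

The objective function and the line search enter through two standard bounds.

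**LEMMA 2.2.** *With $\gamma=\alpha(1-\beta)$, we have for all $k$*

$$\|\hat y_k\|^2\le M,\qquad f_k-f_{k+1}\ge\gamma\,\frac{\|g_k\|^2}{\|u_k\|^2}. \tag{2.6}$$

*Proof.* The iterates lie in the convex set $D$, and

$$\hat y_k=\bar G_k\hat s_k,\qquad\text{where}\quad \bar G_k=\int_0^1G(x_k+\tau s_k)\,d\tau. \tag{2.7}$$

The eigenvalues of $\bar G_k$ lie in $[0,M]$, so $\|\hat y_k\|^2=\hat s_k^T\bar G_k^2\hat s_k\le M\hat s_k^T\bar G_k\hat s_k=M$. Next, $g_k$ is parallel to $u_k$ and $\hat s_k^Tu_k=1$, so $g_k=(g_k^T\hat s_k)u_k$. By (2.1) and (1.3),

$$\frac{\|g_k\|^2}{\|u_k\|^2}=\frac{(g_k^Ts_k)^2}{y_k^Ts_k}\le\frac{-g_k^Ts_k}{1-\beta}\le\frac{f_k-f_{k+1}}{\gamma}.\qquad\square$$

## 3. Global convergence

By (2.6), a step can make little progress at a large gradient only if $u_k$ is long. But then $q_k$ is large and $\psi$ decreases, which cannot go on indefinitely.

**THEOREM 3.1.** *Under Assumption 2.1, the algorithm (1.1)–(1.5) satisfies*

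$$\liminf_{k\to\infty}\|g_k\|=0 .$$

*Proof.* Suppose that $\|g_k\|$ is bounded away from zero. Since $\{f_k\}$ is decreasing and bounded below, $f_k-f_{k+1}\to0$, and (2.6) gives $\|u_k\|\to\infty$. As $\bar\phi<1$,

$$q_k\ge\|u_k\|^2-\bar\phi\,\big(\|u_k\|+\sqrt M\big)^2\to\infty. \tag{3.1}$$

By (2.5), for large $k$ we have $\Delta_k\le M-\ln q_k\to-\infty$. This is impossible, because $\psi(B_k)>0$ for all $k$. □

If the iterates are bounded, the inequality $f_k-f(x)\le g_k^T(x_k-x)$ for $x\in D$ now gives $f_k\to\inf f$. Every accumulation point is then a minimizer, and so $g_k\to0$.

For convergence of the iterates themselves we add a second hypothesis.

**ASSUMPTION 3.1.** *The function $f$ attains its minimum value $f_*$ at a point $x_*$ where $G(x_*)$ is positive definite.*

Both assumptions hold in the uniformly convex case, in which $f$ is $C^2$, $D$ is convex, and the eigenvalues of $G$ on $D$ lie in $[m,M]$ with $m>0$. Indeed, we then have $f_1\ge f(x)\ge f_1+g_1^T(x-x_1)+\frac m2\|x-x_1\|^2$ on $D$, so $D$ is compact and contains a minimizer.

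**THEOREM 3.2.** *Under Assumptions 2.1 and 3.1, the iterates of (1.1)–(1.5) converge to $x_*$.*

*Proof.* Choose $m,\rho>0$ so that the eigenvalues of $G(x)$ are at least $m$ when $\|x-x_*\|\le\rho$, and let $t_k=\min\{\|x_k-x_*\|,\rho\}$. Along the segment from $x_*$ to $x_k$, the second derivative of $f$ is nonnegative, and it is at least $m$ on an initial piece of length $t_k$. Integrating once and twice gives

$$\|g_k\|\ge mt_k,\qquad f_k-f_*\ge\tfrac12mt_k^2 .$$

By the first inequality and Theorem 3.1, a subsequence of the iterates tends to $x_*$. Hence the decreasing sequence $\{f_k\}$ tends to $f_*$, and the second inequality gives $x_k\to x_*$. □

## 4. Superlinear convergence

In this section Assumptions 2.1 and 3.1 both hold. Let $P=G(x_*)^{-1/2}$. The substitution $x=x_*+P\tilde x$ replaces $s_k,g_k,y_k,B_k$ by $P^{-1}s_k,Pg_k,Py_k,PB_kP$. It preserves (1.1)–(1.5), and it preserves our hypotheses and conclusions up to the values of constants. After subtracting $f_*$ from $f$, we may therefore suppose that $x_*=0$, $f_*=0$ and $G(0)=I$. All the quantities of §2 now refer to these variables. We have $f_k>0$ and, as $x\to0$,

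$$f(x)=\tfrac12\|x\|^2+o(\|x\|^2),\qquad g(x)=x+o(\|x\|). \tag{4.1}$$

Let $\epsilon_k=\|\bar G_k-I\|$. By Theorem 3.2, $\epsilon_k\to0$.

**LEMMA 4.1.** (a) *There is a constant $C$ such that $\Delta_k\le C\epsilon_k$ for all large $k$.*

(b) *Along any subsequence on which $\Delta_k\to0$, we have $\|u_k\|\to1$ and $x_k+d_k=o(\|x_k\|)$.*

*Proof.* From $\hat s_k^T\bar G_k\hat s_k=1$ and (2.7),

$$\|\hat s_k\|=1+O(\epsilon_k),\qquad\|\hat y_k-\hat s_k\|=O(\epsilon_k),\qquad\|\hat y_k\|^2=1+O(\epsilon_k). \tag{4.2}$$

Let $c=(1-\bar\phi)/2>0$. Since $u_k=\hat y_k-w_k$ and $\hat s_k^Tw_k=0$,

$$\begin{aligned}q_k&=\|\hat y_k\|^2-2(\hat y_k-\hat s_k)^Tw_k+(1-\phi_k)\|w_k\|^2\\&\ge\|\hat y_k\|^2-c^{-1}\|\hat y_k-\hat s_k\|^2+c\|w_k\|^2,\end{aligned}$$

where we used $2a^Tb\le c^{-1}\|a\|^2+c\|b\|^2$. By (4.2) and (2.5), there is thus a constant $K>0$ such that, for large $k$,

$$q_k\ge1-K\epsilon_k+c\|w_k\|^2>0, \tag{4.3}$$

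$$\Delta_k+\ln q_k+h(r_kq_k)\le K\epsilon_k. \tag{4.4}$$

Hence $\Delta_k\le K\epsilon_k-\ln(1-K\epsilon_k)\le3K\epsilon_k$ for large $k$, which proves (a).

Now take limits along a subsequence on which $\Delta_k\to0$. By (4.4), $\limsup q_k\le1$, so (4.3) forces $q_k\to1$ and $w_k\to0$. Returning to (4.4), we get $h(r_kq_k)\to0$, and so $r_k\to1$. By (4.2), $u_k-\hat s_k=(\hat y_k-\hat s_k)-w_k\to0$ and $\|u_k\|\to1$. Finally, $g_k=-B_kd_k$ and $d_k$ is parallel to $\hat s_k$, so

$$\frac{\|g_k+d_k\|}{\|d_k\|}=\frac{\|B_k\hat s_k-\hat s_k\|}{\|\hat s_k\|}=\frac{\|r_ku_k-\hat s_k\|}{\|\hat s_k\|}\to0. \tag{4.5}$$

Thus $d_k=-g_k+o(\|g_k\|)$, and (4.1) gives $d_k=-x_k+o(\|x_k\|)$. □

Relation (4.5) is the condition of Dennis and Moré (1974). Since we have it along subsequences before any rate is known, we can use it to prove linear convergence too.

**THEOREM 4.1.** *Under Assumptions 2.1 and 3.1, the algorithm (1.1)–(1.5) converges R-linearly. That is, there is $\sigma\in(0,1)$ such that*

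$$f_{k+1}-f_*\le\sigma^k(f_1-f_*)\quad\text{for all large }k,\qquad\text{and}\qquad\|x_k-x_*\|=O(\sigma^{k/2}).$$

*Proof.* We claim that

$$\limsup_{k\to\infty}\Big[\Delta_k+\ln\frac{f_{k+1}}{f_k}\Big]<0. \tag{4.6}$$

For large $k$ the first term is at most $C\epsilon_k$, which tends to zero, and the second term is negative. If (4.6) failed, both terms would therefore tend to zero along some subsequence. On that subsequence $f_{k+1}/f_k\to1$, and $\|u_k\|\to1$ by Lemma 4.1(b). But then (2.6) and (4.1) give

$$1-\frac{f_{k+1}}{f_k}\ge\frac{\gamma\|g_k\|^2}{f_k\|u_k\|^2}\to2\gamma>0,$$

a contradiction.

By (4.6), there is $\eta>0$ such that $\psi(B_k)+\ln f_k$ falls by at least $\eta$ at every step from some index on. Since $\psi(B_k)>0$, we obtain $f_k=O(e^{-\eta k})$. In view of (4.1), any $\sigma\in(e^{-\eta},1)$ has the required properties. □

For the superlinear rate we suppose that there are constants $L,p>0$ such that, for all $x$ near $x_*$,

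$$\|G(x)-G(x_*)\|\le L\|x-x_*\|^p. \tag{4.7}$$

**THEOREM 4.2.** *Let Assumptions 2.1 and 3.1 and condition (4.7) hold. Suppose that the algorithm (1.1)–(1.5) takes $\lambda_k=1$ whenever this value satisfies (1.3) and (1.4). Then $\lambda_k=1$ for all large $k$, and*

$$\lim_{k\to\infty}\frac{\|x_{k+1}-x_*\|}{\|x_k-x_*\|}=0 .$$

*Proof.* For large $k$ we have $\epsilon_k\le L\max\{\|x_k\|,\|x_{k+1}\|\}^p$, so $\sum\epsilon_k<\infty$ by Theorem 4.1. By Lemma 4.1(a), the positive sequence $\psi(B_k)+C\sum_{j\ge k}\epsilon_j$ is eventually nonincreasing. Hence $\psi(B_k)$ converges and $\Delta_k\to0$. Lemma 4.1(b), applied to the whole sequence, gives $x_k+d_k=o(\|x_k\|)$.

By (4.1) we now have $g_k^Td_k=-(1+o(1))\|x_k\|^2$, while $f(x_k+d_k)$ and $g(x_k+d_k)^Td_k$ are both $o(\|x_k\|^2)$. Therefore

$$\begin{aligned}f(x_k+d_k)-f_k-\alpha g_k^Td_k&=\big(\alpha-\tfrac12+o(1)\big)\|x_k\|^2,\\ g(x_k+d_k)^Td_k-\beta g_k^Td_k&=\big(\beta+o(1)\big)\|x_k\|^2 .\end{aligned}$$

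For large $k$ the first expression is negative and the second is positive. The unit step is then taken, and $x_{k+1}=x_k+d_k=o(\|x_k\|)$. □

## 5. The DFP method

The strict inequality $\bar\phi<1$ was used only in (3.1) and (4.3). In both places it ensures that

$$q_k=(1-\phi_k)\|u_k\|^2+2\phi_k\hat y_k^Tu_k-\phi_k\|\hat y_k\|^2$$

is a uniformly convex quadratic function of $u_k$. This is the form taken here by the self-correcting property that Byrd, Nocedal and Yuan identified. For DFP the quadratic term is absent, and a long vector $u_k$ need not make $q_k$ large, or even positive.

No other proof could include DFP under the present hypotheses. For every $n\ge2$ and every pair of Wolfe parameters, Liu, Wang, Wen, Yuan and Zhang (2026, Theorem 1) construct a uniformly convex $C^2$ function with bounded Hessian and a DFP sequence that satisfies (1.3) and (1.4) and has $\|g_k\|\to1$.

## 6. Final remarks

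The original proof needs two-sided bounds on $\|s_k\|$ and $\lambda_k$, a lower bound on the products $\lambda_1\cdots\lambda_k$, and repeated use of the inequality of the means. It estimates the trace terms three times: for uniformly convex functions, near the solution, and for general convex functions. It then quotes Proposition 4 of Griewank and Toint (1982) and Theorem 6.4 of Dennis and Moré (1977). In the proof above, (2.5) is the only estimate for the update. The uniformly convex case follows from the convex one, and what is needed of the two quoted results is proved in Lemma 4.1 and Theorem 4.2.

The passage from summable errors to (4.5) by way of $\psi$ follows the BFGS analysis of Byrd and Nocedal (1989), and the verification of the unit step is the argument of Dennis and Moré. The order of reasoning is different, however. The BFGS analyses cited in §1 first obtain the linear rate by a separate argument, either by counting the steps that make a good angle with the negative gradient or by bounding a geometric mean. Here Lemma 4.1, which the superlinear rate requires in any case, supplies the linear rate as well, for all parameters in (1.5). No angles, counting or averaging are needed. The price is that the constant $\sigma$ in Theorem 4.1 is not explicit, so we do not recover the complexity bounds known for BFGS.
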